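\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cZ{\mathcal{Z}}
\def\sfP{\mathsf{P}}
\def\sfM{\mathsf{M}}
\def\rk{\mathrm{rk}}
\def\df{\mathrm{def}}

\title{Deciding linear Hankel matrix inequalities in quasi-polynomially many arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $m\times m$ linear matrix $H(x)=H_0+x_1H_1+\cdots+x_nH_n$ which is Hankel, or block diagonal with Hankel blocks, and whose coefficients are rational numbers of bit size at most $\tau$. We give a deterministic algorithm that decides exactly whether $H(x)$ is positive semidefinite for some real $x$, using $(m+n+\log\tau)^{O(\log(m+n))}$ arithmetic operations and comparisons over $\QQ$. No genericity, boundedness or strict feasibility is assumed. The known exact algorithms are exponential in the worst case. Operations have unit cost, and intermediate numbers may have exponentially many digits. In the Turing model we obtain quasi-polynomial time with an oracle for the sign of an arithmetic circuit (PosSLP), a problem which in turn reduces to ours. The algorithm solves no multivariate polynomial system. It searches for the orders of magnitude of a certificate, locates the near-zeros of that certificate by linear algebra, and calls the recent strongly polynomial algorithm for linear programming.
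\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Let $H_0,\ldots,H_n\in\QQ^{m\times m}$ be block diagonal with the same block sizes, every block being a Hankel matrix. The case of a single block is included. We want to decide whether the \emph{Hankel spectrahedron}
\[
S=\{x\in\RR^n : H(x)=H_0+x_1H_1+\cdots+x_nH_n\succeq0\}
\]
is empty. This covers linear programs over the truncated moments of measures on compact intervals. It also covers second-order cone feasibility, because symmetric matrices of size $2$ are Hankel. The exact question cannot be settled by computing polynomially many digits: $S$ may consist of one irrational point, or be empty by a doubly exponentially small margin.

Henrion, Naldi and Safey El Din \cite{HNS15} proposed to answer it by sampling the real loci where $H(x)$ has rank at most $r$, and viewed the Hankel case as a first step towards exact semidefinite programming. For generic input their algorithm performs a number of arithmetic operations that is polynomial for fixed $r$. In general it is exponential, as is the number of complex solutions that it represents. We ask whether the Hankel structure lets one decide emptiness at a cost far below that number.

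\paragraph*{Related works and state-of-the-art}
For general linear matrix inequalities, the bound of Porkolab and Khachiyan \cite{PK97} is $m^{O(\min(n,m^2))}$ arithmetic operations, up to a factor polynomial in $n$. The algorithm of \cite{HNS16} extends the approach of \cite{HNS15} to generic symmetric pencils. To our knowledge no subexponential worst-case bound has been published, even for one Hankel block. Polynomial time is possible after a random perturbation of the low-order bits of the input \cite{Smooth26}, and the general problem lies in the counting hierarchy \cite{Mei26}. Tarasov and Vyalyi \cite{TV08} showed that it is at least as hard as PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer \cite{ABKM09}.

Linear programming is now known to be strongly polynomial \cite{OAI26,LP26}. That result extends to one Lorentz constraint but, as Elder explains \cite{Eld26}, does not cover the systems of $2\times2$ blocks that express sums of square roots. Larger Hankel blocks bring a further difficulty: the cone of positive semidefinite Hankel matrices of size $m$ has no lift with blocks of smaller size \cite{Faw19,Ave19}.

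\paragraph*{Methodology and main results}
We count operations as in \cite{HNS15}: an arithmetic operation over $\QQ$ has cost one, and so has a comparison.

\begin{theorem}\label{thm:main}
Let $m,n\ge1$, and suppose that the entries of $H_0,\ldots,H_n$ have bit size at most $\tau$. There is a deterministic algorithm that decides whether $S$ is empty within
\[
(m+n+\log\tau)^{O(\log(m+n))}
\]
unit-cost operations.
\end{theorem}

This is not a bound on bit operations. The next statement shows that PosSLP is the only obstacle to such a bound.

\begin{corollary}\label{cor:main}
On inputs of length $\ell$, the emptiness of $S$ is decidable in time $\ell^{O(\log\ell)}$ by a Turing machine with an oracle for PosSLP. It is decidable in quasi-polynomial time without oracle if and only if PosSLP is.
\end{corollary}

We first restate the problem as an alternative: a given space $L$ of tuples of univariate polynomials either contains a positive element $p$ or is annihilated by a positive measure. The rest of the proof has three parts.

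The first is a local procedure. Suppose that the domain is cut into cells on each of which $p$ has essentially one valley. Given guesses for the magnitudes of the Taylor coefficients of $p$ at the bottom of each valley, and for the masses of the cells, the procedure names one guess that is not the worst underestimate. To do so it locates the valleys, whatever their multiplicities, to exponentially many digits. It needs only polynomially many steps because, away from polynomially many scales, $L$ is almost invariant under a dilation whose center solves a linear problem.

The second part is a search algorithm that exhausts all vectors of magnitudes after quasi-polynomially many such answers. The third removes the assumption on the cells. If the search fails, Helly's theorem gives a short list of intervals, and subdividing them disposes of one local maximum of $p$ for good.

Several ingredients have precedents. Answers of the form ``this coordinate is small'' drive Chubanov's rescaling method \cite{Chu15}. Long steps between few difficult scales appear in the work of Vavasis and Ye \cite{VY96}. The outer loop follows the pattern of Clarkson's algorithm \cite{Cla95}. The search uses multiplicative updates as in \cite{Lit88}, and a recursion on the size of a hidden set as in the quasi-polynomial algorithms for games \cite{Par19,OAIgames}. Quasi-polynomial and polynomial algorithms for $\ell_\infty$ contractions \cite{SF26,Fea26} solve a similar search problem, in which each query returns information on every coordinate. Our queries return a single index, so we give a separate algorithm.

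\paragraph*{Structure of the paper}
Section \ref{sec:prelim} fixes notation and derives the alternative. Section \ref{sec:algo} gives the algorithm and proves it correct, assuming two propositions on its subroutines. Theorem \ref{thm:main} and Corollary \ref{cor:main} follow in Section \ref{sec:compl}. The two propositions are proved in Sections \ref{sec:search} and \ref{sec:zoom}.

\section{Notation and preliminaries}\label{sec:prelim}

\paragraph*{Basic notations}
An \emph{operation} is one of $+,-,\times,\div,<$ over $\QQ$, or a bit operation. Logarithms are in base $2$. For an integer $k$ given in binary, $2^k$ is computed in $O(\log(2+|k|))$ operations.

Let $\cP_D$ be the space of real polynomials in $t$ of degree at most $D$, where $D\ge2$. We write $c_j(q,a)$ for the coefficient of $(t-a)^j$ in $q$. The \emph{grid} of a compact interval $J$ is the set of $4D^2+1$ points that cut it into $4D^2$ equal parts. Markov's inequality says that $\max_J|q'|\le 2D^2\max_J|q|/|J|$ for $q\in\cP_D$. Hence $q$ varies by at most $\frac12\max_J|q|$ on each part. With $C=2(2D^2)^D$ we get, for all $a\in J$ and all $j$,
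\begin{equation}\label{eq:markov}
|c_j(q,a)|\,|J|^j\le C\max\{|q(y)| : y\text{ in the grid of }J\}.
\end{equation}

We use the following two results.

\begin{fact}[\cite{OAI26}, see also \cite{LP26}]\label{fact:lp}
A linear program with rational data can be solved exactly and deterministically with a number of operations that is polynomial in its numbers of variables and constraints.
\end{fact}

\begin{fact}[\cite{BR10}]\label{fact:ball}
If a system of at most $k$ quadratic equations in at most $k$ variables, with rational coefficients of bit size at most $\beta$, has a real solution, then it has one of norm at most $2^{\beta 2^{k^{O(1)}}}$.
\end{fact}

\paragraph*{Properties $\sfP$ and $\sfM$}
Let $L\subset\cP_D^{\nu}$ be a linear subspace and $R\geq 2$ an integer. A \emph{measure} is a tuple $\mu=(\mu_1,\ldots,\mu_\nu)$ of finite positive measures on $[0,1]$. We write $|\mu_i|$ for the mass of $\mu_i$, and $\int p\,d\mu=\sum_i\int p_i\,d\mu_i$. The measure \emph{annihilates} $L$ if this integral vanishes for all $p\in L$. We consider two properties of $(L,R)$, which exclude each other.
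\begin{itemize}
\item[$\sfP$:] Some $p\in L$ satisfies $1\le p_i\le2^R$ on $[0,1]$ for all $i$.
\item[$\sfM$:] For every measure $\mu^0$ of total mass at most $1$, some measure $\mu\ge\mu^0$ of total mass at most $2^R$ annihilates $L$.
\end{itemize}

\paragraph*{Hankel structure}
For a block of size $k$, let $v_\pm(t)$ be the column vector with entries $(1-t)^{k-1-j}(\pm t)^j$, $0\le j<k$. For $t\in[0,1]$ its entries lie in $[-1,1]$, its Euclidean norm is at least $2^{1-k}$, and $v_\pm v_\pm^T$ is Hankel. The points $(1-t:\pm t)$ cover the real projective line, and nonnegative binary forms are sums of squares. By duality, the positive semidefinite Hankel matrices of size $k$ are exactly the \emph{moment matrices}
\[
\int v_+v_+^T\,d\mu_++\int v_-v_-^T\,d\mu_-
\]
of pairs of positive measures on $[0,1]$. For block diagonal matrices we use one pair per block.

\begin{proposition}\label{prop:reduction}
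In $(m+n+\log\tau)^{O(1)}$ operations one can compute an integer $R\le\tau2^{(m+n)^{O(1)}}$ and a basis of a subspace $L\subset\cP_D^\nu$, where $D=2m$ and $2\le\nu\le2(m+2n+1)$, such that $\sfP$ holds if $S=\emptyset$ and $\sfM$ holds if $S\ne\emptyset$.
\end{proposition}

\begin{proof}
Call a positive number \emph{moderate} if its logarithm is at most $\tau2^{(m+n)^{O(1)}}$. Fact \ref{fact:ball}, applied to $H(x)=ZZ^T$, gives a moderate power of two $\Theta$ such that $S$ meets $[-\Theta,\Theta]^n$ unless it is empty. Form the block diagonal matrix $\sum_{j=0}^nx_jA_j$ from $\sum_{j=0}^nx_jH_j$ and the scalar blocks $x_0$ and $\Theta x_0\pm x_j$, $1\le j\le n$. Its size is $m'=m+2n+1$.

If $S=\emptyset$, the span of the $A_j$ contains no nonzero positive semidefinite matrix. By separation, some block diagonal $Y\succeq I$ is orthogonal to all $A_j$. By Fact \ref{fact:ball}, applied with $Y=I+ZZ^T$, we can take the entries of $Y$ bounded by a moderate power of two $\Theta'$ that is known in advance.

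Let $J$ be the block diagonal matrix whose blocks are Hilbert matrices $(1/(i+j-1))$. These blocks are Hankel, and $J\succeq2^{-m^{O(1)}}I$. Put $\epsilon=1/(2m'^2\Theta')$ and let $\mathcal A$ be the span of $A_0+\epsilon J,A_1,\ldots,A_n$. Define $L$ as the set of tuples $(v_\pm^TY_bv_\pm)_{b,\pm}$, where $(Y_b)_b$ runs over the symmetric block diagonal matrices orthogonal to $\mathcal A$.

Suppose that $S=\emptyset$ and take $Y$ as above. Then $0\le\epsilon\langle Y,J\rangle\le\frac12$. Subtracting $\epsilon\langle Y,J\rangle/(1+\epsilon)$ from the entry of $Y$ in the scalar block $x_0$ gives a matrix $Y'\succeq I/2$ orthogonal to $\mathcal A$. The element of $L$ given by $4^mY'$ lies between $1$ and a moderate bound.

Suppose that $S\ne\emptyset$. Then $\mathcal A$ contains a matrix $\succeq\epsilon J$ of moderate norm. After scaling, it contains a matrix $A\succeq mI$ of moderate norm. The moment matrix of a measure $\mu^0$ of total mass at most $1$ is $\preceq mI$. So its difference with $A$ is again a moment matrix, and $A$ is the moment matrix of some $\mu\ge\mu^0$. This measure annihilates $L$, and its total mass is at most $4^m\,\mathrm{trace}\,A$.

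It remains to take for $2^R$ a moderate number above both bounds.
\end{proof}

\paragraph*{Basic sets}
A \emph{partition} cuts each of the $\nu$ copies of $[0,1]$ into closed intervals, called \emph{cells}. Let $N$ be the total number of cells. We identify each cell with $[0,1]$ by an increasing affine map. Restriction to the cells then identifies $L$ with a subspace of $\cP_D^N$. A measure is split among the cells, a shared endpoint being assigned to one of them. From now on the index $i$ refers to cells.

Let $X=(X_1,\ldots,X_N)$ be a family of finite sets with $\{0,1\}\subset X_i\subset[0,1]$. We denote by $\Sigma(X)$ the following finite system of linear inequalities in $p\in L$:
\begin{align}
1\le p_i(x)&\le2^R &&(x\in X_i),\label{eq:bounds}\\
\pm p_i(y)&\le p_i(x)+p_i(z) &&(x<z\text{ in }X_i,\ y\text{ in the grid of }[x,z]).\label{eq:ridge}
\end{align}
The inequalities \eqref{eq:ridge} forbid a high ridge between two points of $X_i$. Given a solution $p$, choose a minimizer $t_i$ of $p_i$ on $X_i$ and define the \emph{profile} of $p$ by
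\[
\gamma^*_{ij}=\max\{1,|c_j(p_i,t_i)|\},\qquad1\le i\le N,\ 1\le j\le D.
\]
Apply \eqref{eq:markov} to $[0,1]$ and to the interval between $t_i$ and $x$. This gives
\begin{equation}\label{eq:profile}
1\le\gamma^*_{ij}\le2C\,2^R,\qquad\gamma^*_{ij}|x-t_i|^j\le2C\,p_i(x)\quad(x\in X_i).
\end{equation}

\section{Algorithm and correctness}\label{sec:algo}

\subsection{Description}

\paragraph*{Data representation}
The input is $(H_0,\ldots,H_n)$ together with $\tau$, and the output is {\sf empty} or {\sf nonempty}. Subspaces are given by bases and partitions by the endpoints of their cells. These rational numbers are handled at unit cost. Exponents are stored in binary.

\paragraph*{Main subroutines and formal description}
There are three subroutines.

\smallskip\noindent
{\sf Search}$(N,R)$ is an interactive procedure. It issues \emph{queries} $u\in\ZZ^N$, each of which must be \emph{answered} by an index $i\in\{1,\ldots,N\}$. It has no output. Unless it is aborted, it eventually \emph{completes}.

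\smallskip\noindent
{\sf Zoom}$(L,\gamma)$ takes $L\subset\cP_D^N$ and a table $\gamma=(\gamma_{ij})$ of powers of two, $1\le i\le N$, $0\le j\le D$. It returns a pair $(i,j)$ and a family $X^0$ of finite subsets of the cells, which contain $0$ and $1$.

\smallskip\noindent
{\sf Helly} takes an infeasible finite system of linear inequalities on $L$. It deletes inequalities one at a time as long as the system stays infeasible, using Fact \ref{fact:lp}. By Helly's theorem, it returns at most $\dim L+1$ inequalities.

\medskip\noindent
{\sf HankelLMI}$(H)$:
\begin{enumerate}
\item Compute $(L,R)$ by Proposition \ref{prop:reduction}. Start with the partition into $\nu$ cells.
\item Repeat the following \emph{round} $\nu D$ times.
\begin{enumerate}
\item Let $N$ be the number of cells and $R_1=R+\lceil\log\max(2C,N)\rceil$.
\item Run the \emph{outer search} {\sf Search}$(ND,R_1)$, whose indices are the pairs $(i,j)$ with $j\ge1$. To answer a query $u$, start a new \emph{inner search} {\sf Search}$(N,R_1)$. For each of its queries $v$, call {\sf Zoom}$(L,\gamma)$ with $\gamma_{i0}=2^{-v_i}$ and $\gamma_{ij}=2^{u_{ij}}$ for $j\ge1$.
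\begin{itemize}
\item If {\sf Zoom} returns $(i,0)$, answer $i$ to the inner search.
\item If it returns $(i,j)$ with $j\ge1$, abort the inner search and answer $(i,j)$ to the outer search.
\item If an inner search completes, return {\sf empty}.
\end{itemize}
\item When the outer search completes, let $X$ be the union of the families $X^0$ returned in this round. Apply {\sf Helly} to $\Sigma(X)$. For each inequality \eqref{eq:ridge} in the result, cut the cell $i$ at the grid of $[x,z]$.
\end{enumerate}
\item Return {\sf nonempty}.
\end{enumerate}

\subsection{Correctness}

A vector $g\in\ZZ^N$ is \emph{compatible} with the answer $i$ to the query $u$ if
\[
g_i-u_i<\max_k(g_k-u_k).
\]
The two propositions below are proved in Sections \ref{sec:search} and \ref{sec:zoom}.

\begin{proposition}\label{prop:search}
Let $N,R\ge2$. Whatever the answers, {\sf Search}$(N,R)$ completes after $(N\log R)^{O(\log N)}$ queries and bit operations, and its queries satisfy $\|u\|_\infty\le RN^{O(1)}$. When it completes, no $g\in\{0,\ldots,R\}^N$ is compatible with all the answers.
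\end{proposition}

\begin{proposition}\label{prop:zoom}
Suppose that $|\log\gamma_{ij}|\le R'$ for all $i,j$, where $R'\ge R$. Then {\sf Zoom}$(L,\gamma)$ performs $(ND\log R')^{O(1)}$ operations, and its output $(i,j),X^0$ satisfies the following.
\begin{itemize}
\item[(a)] If $j=0$, every measure $\mu$ that annihilates $L$ satisfies
\[
\gamma_{i0}|\mu_i|\le\tfrac12\max_k\gamma_{k0}|\mu_k|.
\]
\item[(b)] If $j\ge1$, then for every $X\supset X^0$, the profile of every solution of $\Sigma(X)$ satisfies
\[
\gamma^*_{ij}/\gamma_{ij}\le\tfrac12\max_{k,\ l\ge1}\gamma^*_{kl}/\gamma_{kl}.
\]
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:correct}
{\sf HankelLMI} returns {\sf empty} if $S=\emptyset$, and {\sf nonempty} otherwise.
\end{theorem}

\begin{proof}
We first check that $\Sigma(X)$ is infeasible at Step 2(c). Otherwise, let $\gamma^*$ be the profile of a solution and put $g_{ij}=\lfloor\log\gamma^*_{ij}\rfloor$. By \eqref{eq:profile}, $0\le g_{ij}\le R_1$. By Proposition \ref{prop:zoom}(b), $g$ is compatible with all answers given to the outer search; the factor $\frac12$ absorbs the rounding. This contradicts Proposition \ref{prop:search}.

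Suppose that $S\ne\emptyset$, so that $\sfM$ holds. Let $\mu^0$ have mass $1/N$ at the midpoint of each cell, and take $\mu$ as in $\sfM$. The integers $g_i=\lfloor\log(N|\mu_i|)\rfloor$ lie between $0$ and $R_1$. By Proposition \ref{prop:zoom}(a), $g$ is compatible with all answers given to the inner searches of the round. So none of them completes, and the output is {\sf nonempty}.

Suppose that $S=\emptyset$, and fix $p$ as in $\sfP$. Call a cell \emph{flat} if the maximum of $p$ on it is at most twice the minimum. Subcells of a flat cell are flat.

Consider a round that reaches Step 2(c). Since $p$ satisfies \eqref{eq:bounds}, it violates one of the inequalities \eqref{eq:ridge} returned by {\sf Helly}: we have $p_i(y)>p_i(x)+p_i(z)$. Thus the cell $i$ is not flat, and $p_i$ attains its maximum on $[x,z]$ at an interior point $t^\circ$. By Markov's inequality, $p_i\ge p_i(t^\circ)/2$ on every part of $[x,z]$ that contains $t^\circ$. So after this round, all cells containing $t^\circ$ are flat, and $t^\circ$ cannot arise again.

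Each such $t^\circ$ is a critical point of a nonconstant polynomial among the $\nu$ original components of $p$. There are at most $\nu(D-1)$ such points. Hence one of the $\nu D$ rounds does not reach Step 2(c), and the output is {\sf empty}.
\end{proof}

\section{Size bounds and complexity}\label{sec:compl}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $Q=(m+n+\log\tau)^{\log(m+n)}$. We have $\dim L\le\nu(D+1)$ for every partition. So a round adds at most $(\nu(D+1)+1)(4D^2+1)$ cells, however large $X$ is, and $N=(m+n)^{O(1)}$ throughout.

Moreover $\log R_1\le(m+n)^{O(1)}+\log\tau$. By Proposition \ref{prop:search}, a round makes $Q^{O(1)}$ calls to {\sf Zoom}, and the exponents in these calls have $(m+n+\log\tau)^{O(1)}$ bits. By Proposition \ref{prop:zoom}, Step 2(b) costs $Q^{O(1)}$ operations. In particular $\Sigma(X)$ has $Q^{O(1)}$ inequalities, and Step 2(c) costs $Q^{O(1)}$ operations by Fact \ref{fact:lp}. There are $\nu D$ rounds, and Theorem \ref{thm:correct} concludes.
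\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Represent each rational number by circuits for a numerator and a denominator. Each comparison then takes a bounded number of PosSLP queries \cite{ABKM09}. This proves the first assertion and one implication.

Conversely, Tarasov and Vyalyi \cite{TV08} reduce PosSLP to the comparison of two circuits that start from $1$ and use the gates $x+y$ and $x^2/2$. Relaxing each gate to an inequality expresses the value of such a circuit as the minimum of a strictly feasible semidefinite program with blocks of size at most $2$. The dual program attains the same value. The comparison is therefore the feasibility of a system made of one primal program, one dual program and an inequality between their objectives. All its blocks are Hankel.
\end{proof}

The only superpolynomial factor comes from Proposition \ref{prop:search}. A polynomial bound there would make Theorem \ref{thm:main} polynomial; we have not proved one. The algorithm has not been implemented, and we make no claim about its practical performance.

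\section{Proof of Proposition \ref{prop:search}}\label{sec:search}

For $g,u\in\ZZ^N$, put $\rk_g(i,u)=\#\{k : g_k-u_k>g_i-u_i\}$. A procedure has \emph{order} $s$ if, on input $v\in\ZZ^N$, it makes queries and returns an index $i$ such that $\rk_g(i,v)\ge s$ for every $g\in\{0,\ldots,R\}^N$ compatible with the answers. A single query has order $1$. If a procedure of order $N$ returns, no compatible $g$ exists. We show that the order can be raised by a constant factor at polynomial cost.

\subsection{Balanced vectors}

Fix an integer $\omega\ge2$. An \emph{atom} is a set $\{(i,x),(k,y)\}$, where $i\ne k$ are indices and $x,y\in\{0,\ldots,\omega\}$. Let the atoms carry positive weights with sum $W$. Given $u\in\ZZ^N$, we say that $i$ \emph{wins} this atom if $x-u_i\ge\max(y-u_k,0)$, and \emph{loses} it if $0\le x-u_i<y-u_k$. If $x<u_i$ it does neither. Let $w_i(u)$ and $l_i(u)$ be the total weights of the atoms that $i$ wins and loses.

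\begin{lemma}\label{lem:balance}
For $0<\kappa<1$ there is $u\in\{0,\ldots,\omega\}^N$ such that, for all $i$,
\begin{align}
w_i(u)&\ge l_i(u)+\kappa W&&\text{if }u_i>0,\label{eq:bal1}\\
w_i(u)&\ge l_i(u)-N\kappa W&&\text{if }u_i=0.\label{eq:bal2}
\end{align}
\end{lemma}

\begin{proof}
Let $F(z)$ be the weighted sum over all atoms of $2\max(x-z_i,y-z_k,0)$. With $e_i$ the $i$-th unit vector, $F(z-e_i)-F(z)=2w_i(z)$ for $z\in\ZZ^N$. Let $\beta_i(u)$ be the weight of the atoms that contain some $(i,x)$ with $x>u_i$.

Start from $u=0$. Given $u$, let $u'$ minimize
\[
\Phi(z)=F(z)+\sum_i(\beta_i(u)+\kappa W)z_i
\]
over the integer vectors $z\ge u$. Since $F$ is independent of $z_i$ for $z_i\ge\omega$, we have $u'_i\le\omega$. If $\sum_i(\beta_i(u)-\beta_i(u'))\le\kappa W$, output $u'$. Otherwise repeat with $u'$ in place of $u$. As $0\le\sum_i\beta_i\le2W$, there are at most $2/\kappa+1$ iterations.

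Every iterate satisfies \eqref{eq:bal1}. Indeed, if $u'_i>u_i$, then $\Phi(u'-e_i)\ge\Phi(u')$ gives
\[
2w_i(u')\ge\beta_i(u)+\kappa W\ge w_i(u')+l_i(u')+\kappa W.
\]
If $u'_i=u_i>0$, the inequality is inherited from $u$, since raising other coordinates can only turn losses of $i$ into wins.

Now let $u'$ be the output and $u'_i=0$. Obtain $u''$ by adding $1$ to all coordinates of $u'$ except the $i$-th. By minimality and the stopping rule,
\[
0\le\Phi(u'')-\Phi(u')\le\Big[F(u'')-F(u')+\sum_{k\ne i}\beta_k(u')\Big]+N\kappa W.
\]
We bound the bracket atom by atom, per unit of weight. An atom that does not involve $i$ contributes $0$ if its maximum in $F(u')$ is zero, and at most $-2+2$ otherwise. Since $u'_i=0$, the index $i$ wins or loses each remaining atom. A lost atom contributes $-2+1$, and a won atom at most $0+1$. So the bracket is at most $w_i(u')-l_i(u')$, which proves \eqref{eq:bal2}.
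\end{proof}

\subsection{Intermediate result}

\begin{lemma}\label{lem:amplify}
Let $1\le s<N$ and $s'=\min(N,s+1+\lfloor s/20\rfloor)$. From a procedure of order $s$ one obtains a procedure of order $s'$. On input $v$, with $\omega=R+2\|v\|_\infty$, it calls the former $(N\log\omega)^{O(1)}$ times, at points within distance $\omega$ of $v$ in the maximum norm, and performs $(N\log\omega)^{O(1)}$ further bit operations.
\end{lemma}

\begin{proof}
Give each atom the weight $1$ and let $W_0$ be the number of atoms. Put $K=4N^2\lceil\log(2W_0)\rceil$ and $\kappa=1/(N^2K)$. Repeat the following step.
\begin{enumerate}
\item Compute $u$ as in Lemma \ref{lem:balance}. Let $i$ be the output of the procedure of order $s$ at $v+u$.
\item Multiply the weights of the atoms that $i$ wins by $1/2$, and of those that $i$ loses by $5/4$.
\item If $u_i=0$, give $i$ a \emph{mark}. If $i$ has $K$ marks, or if $W<1$, return $i$.
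\end{enumerate}

\emph{Number of steps.} A step changes $W$ by $l_i(u)/4-w_i(u)/2$. By Lemma \ref{lem:balance}, it multiplies $W$ by at most $1-\kappa/4$ if $u_i>0$, and by at most $1+N\kappa/4$ if $u_i=0$. There are at most $NK$ steps of the second kind, and their combined factor is at most $e^{1/4}$. So $W\le2W_0$ at all times, and there are $O(\kappa^{-1}\log W_0)$ steps of the first kind.

\emph{Order.} Let $g$ be compatible with all answers and suppose that the returned index $i^\circ$ has $\rk_g(i^\circ,v)<s'$. Then $i^\circ$ belongs to a set $T$ of $s'$ indices at which $g-v$ takes its $s'$ largest values. Put
\[
x_k=g_k-v_k-\min_{l\in T}(g_l-v_l).
\]
We have $0\le x_k\le\omega$ for $k\in T$, and $x_k\le0$ for $k\notin T$. Call \emph{true} the atoms $\{(k,x_k),(l,x_l)\}$ with $k\neq l$ in $T$. There is at least one. Let $\Pi$ be the product of their weights.

A step with index $i$ leaves $\Pi$ unchanged if $i\notin T$ or $x_i<u_i$. Otherwise, at least $s$ indices $k$ satisfy $x_k-u_k>x_i-u_i\ge0$. They all lie in $T$, because $u\ge0$. So $i$ loses at least $s$ true atoms and wins at most $s'-1-s\le s/20$. The step then multiplies $\Pi$ by at least $(5/4)^s2^{-s/20}\ge6/5$.

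Hence $\Pi\ge1$, which excludes $W<1$. So $i^\circ$ has $K$ marks. Each was given at a step with $u_{i^\circ}=0\le x_{i^\circ}$, whence $\Pi\ge(6/5)^K>(2W_0)^{N^2}$. This is impossible, since there are fewer than $N^2$ true atoms and each weighs at most $2W_0$.

\emph{Cost of a step.} The atoms are not listed. For fixed $i,k$, the weight is a function of $(x,y)$ that is constant on the faces of an arrangement of polynomially many horizontal, vertical and diagonal lines. Its values have polynomially many bits. Sums of affine functions over the lattice points of such faces have closed forms, so $W$, $F$ and the $\beta_i$ can be evaluated in polynomial time. The function $\Phi$ is $L^\natural$-convex, being a nonnegative combination of functions $\max(x-z_i,y-z_k,0)$ plus a linear function. An $L^\natural$-convex function on an integer box of side at most $\omega$ can be minimized with $(N\log\omega)^{O(1)}$ evaluations and in polynomial time \cite[Section 10.3]{Mur03}. So the proof of Lemma \ref{lem:balance} is a polynomial-time algorithm.
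\end{proof}

\subsection{Conclusion}

After $O(\log N)$ applications of Lemma \ref{lem:amplify} we have a procedure of order $N$. We define {\sf Search} as this procedure on input $0$. At each level of the recursion, a bound $B$ on the norm of the input becomes $3B+R$. So all inputs have norm $RN^{O(1)}$, and each level multiplies the cost by $(N\log R)^{O(1)}$. \hfill$\square$

\section{Proof of Proposition \ref{prop:zoom}}\label{sec:zoom}

Put $d=N(D+1)$, $\delta=1/(4d^2)$ and $\Lambda=32d^4$. We write $A\lesssim B$ if $A\le2^{d^c}B$ for an absolute constant $c$. We also use three powers of two $\xi^{-1}$, $K$, $K'$, each of size $2^{d^{O(1)}}$. They are chosen in this order, each large enough in terms of the previous ones and of the implied constants. The implied constants do not depend on them.

\subsection{Local norms and tests}

Let $G_i(r)=\max_{1\le j\le D}\gamma_{ij}r^j$. For $\lambda\ge1$ we have $\lambda G_i(r)\le G_i(\lambda r)\le\lambda^DG_i(r)$. A \emph{state} consists of a \emph{center} $a\in[0,1]^N$ and a \emph{level} $\sigma$, which is a power of two. The \emph{radius} $\rho_i$ is the largest power of two $r\le1$ with $G_i(r)\le\sigma\gamma_{i0}$. We put
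\begin{gather*}
s_{i0}=\sigma\gamma_{i0},\qquad s_{ij}=\min\{G_i(r)/r^j : r\text{ a power of two},\ \rho_i\le r\le1\}\quad(j\ge1),\\
E_i(t)=s_{i0}+G_i(|t-a_i|),\qquad\|p\|=\max_{i,j}\frac{|c_j(p_i,a_i)|}{s_{ij}}.
\end{gather*}
The quotients $c_j(p_i,a_i)/s_{ij}$ are the \emph{scaled coordinates} of $p\in\cP_D^N$. The definitions give, for $t\in[0,1]$,
\begin{equation}\label{eq:norm}
\rho_is_{i,j+1}\le s_{ij},\qquad|p_i(t)|\le(D+1)2^D\|p\|E_i(t).
\end{equation}
By the first inequality, moving each $a_i$ by at most $\Lambda\rho_i$ changes the norm by a factor $\lesssim1$. By the second, $\|p\|\le\eta:=\delta/((D+1)2^{D+1})$ implies $|p|\le\frac\delta2E$. Inequalities between tuples of functions are meant on all cells.

Let $B^{ij}$ be the tuple of functions that vanishes outside the cell $i$, and on that cell equals $s_{i0}$ if $j=0$ and $\gamma_{ij}|t-a_i|^j$ if $j\ge1$. The \emph{test} $(i,j)$ concerns the system
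\begin{equation}\label{eq:test}
p\in L,\qquad\|p\|\le K,\qquad p\ge B^{ij}-\delta E.
\end{equation}

\begin{lemma}\label{lem:test}
If $|\log\sigma|\le R'd^{O(1)}$, then in $(d\log R')^{O(1)}$ operations one can find one of the following:
\begin{itemize}
\item an element $p^{ij}\in L$ with $\|p^{ij}\|\le2K$ and $p^{ij}\ge B^{ij}-2\delta E$ (the test \emph{succeeds});
\item at most $d+1$ points of the cells such that \eqref{eq:test} is infeasible even if its last condition is imposed only at these points (the test \emph{fails}).
\end{itemize}
\end{lemma}

\begin{proof}
Gaussian elimination with pivoting selects $\dim L$ scaled coordinates in terms of which the others are given on $L$ with coefficients at most $2^d$. We run the ellipsoid method \cite[Theorem 3.2.1]{GLS} in these coordinates.

Let $p$ be a trial point. If $\|p\|>2K$, we cut by a coordinate. Otherwise, on each side of $a_l$, the condition $p_l(t)<B^{ij}_l(t)-2\delta E_l(t)$ is a conjunction of $D$ univariate polynomial inequalities. Whether it holds somewhere in a given interval is decidable in $d^{O(1)}$ operations \cite[Chapter 10]{BPR}. If it holds nowhere, the test succeeds.

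If it holds somewhere, bisection on the exponent of $r$ finds a power of two $r\ge\rho_l$ such that it holds in the region $r\le|t-a_l|\le2r$, or in the region $|t-a_l|\le r=\rho_l$. In that region $(p_l-B^{ij}_l)/E_l$ has Lipschitz constant $\lesssim K/r$. After $d^{O(1)}$ ordinary bisections we get a point $x$ with $p_l(x)<B^{ij}_l(x)-\frac32\delta E_l(x)$.

Divided by $E_l(x)$, the constraint at $x$ has coefficients $\lesssim1$, which we round by comparisons to $d^{O(1)}$ bits. If $p'$ satisfies \eqref{eq:test} at $x$, the ball of radius $\eta/2$ around $p'$ satisfies the constraint with $\frac54\delta$ in place of $\delta$. So the rounded cut keeps this ball. After $d^{O(1)}$ cuts the ellipsoid is too small to contain such a ball. Then \eqref{eq:test} is infeasible on the points found, and Helly's theorem with Fact \ref{fact:lp} reduces their number to $d+1$.
\end{proof}

Suppose that the test $(i,0)$ fails. Linear programming duality gives a measure $\mu$ on the returned points such that
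\begin{equation}\label{eq:dual}
\int p\,d\mu<s_{i0}|\mu_i|-\delta\int E\,d\mu\qquad\text{for all }p\in L\text{ with }\|p\|\le K.
\end{equation}
Taking $p=0$ shows that $\mu_i\ne0$. Let $x_i$ be a point of largest mass for $\mu_i$. Its mass is at least $|\mu_i|/(d+1)$, so \eqref{eq:dual} yields
\begin{equation}\label{eq:short}
E_i(x_i)\le\frac{d+1}{\delta}\,s_{i0},\qquad p_i(x_i)\le\frac{d+1}{K}\,\|p\|\,s_{i0}.
\end{equation}
The second inequality holds for every $p\in L$ that is nonnegative at the returned points.

\subsection{The procedure and its correctness}

The points $x_i$ allow us to halve the level. To go faster we look for a center around which $L$ is almost invariant under dilation. If $\rho_i<1$, let $k_i$ be an index attaining the maximum in $G_i(\rho_i)$. If $\rho_i=1$, let $k_i=1$. A vector $b\in[0,1]^N$ is \emph{eligible} if $|b_i-a_i|\le\Lambda\rho_i$ for all $i$, and $b_i=a_i$ whenever $\rho_i=1$. For such $b$ define two linear operators on $\cP_D^N$ by
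\[
(\cZ_bp)_i=p_i(b_i),\qquad(\cD_bp)_i=\bar p_i-\frac{t-b_i}{k_i}\,\bar p_i',
\]
where $\bar p_i$ is the Taylor polynomial of $p_i$ of order $k_i$ at $a_i$. Thus $\cZ_bp$ is a tuple of constants, and $\cD_b$ is an affine function of $b$. By \eqref{eq:norm}, both operators have norm $\lesssim1$.

Let $P$ be the orthogonal projector onto $L$ in scaled coordinates. The \emph{defect} $\df(A)$ of an operator $A$ is the largest absolute value of an entry of $(I-P)AP$. Up to a factor $\lesssim1$, it is the largest distance from $Ap$ to $L$ over all $p\in L$ with $\|p\|\le1$.

Let $\sigma_{\max}=2^{3R'}/\xi$, and let $\sigma_{\min}$ be the largest power of two that is at most $2^{-3R'}/(4C)$.

\medskip\noindent
{\sf Zoom}$(L,\gamma)$:
\begin{enumerate}
\item Set $a=0$ and $\sigma=\sigma_{\max}$.
\item While $\sigma>\sigma_{\min}$:
\begin{enumerate}
\item Run all tests. If a test $(i,j)$ with $j\ge1$ fails, return $(i,j)$. Otherwise, if a test $(i,0)$ succeeds, return $(i,0)$.
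\item By linear programming, find an eligible $b$ that minimizes $\df(\cD_b)$. Put $\varepsilon=\df(\cZ_b)$.
\item If $K'\varepsilon\le\frac12$, make a \emph{long step}: replace $a$ by $b$, and $\sigma$ by the least power of two that is at least $\max(K'\varepsilon\sigma,\sigma_{\min})$. Otherwise make a \emph{short step}: replace $a$ by $(x_1,\ldots,x_N)$, and $\sigma$ by $\sigma/2$.
\end{enumerate}
\item Return $(1,1)$.
\end{enumerate}
The family $X^0$ consists of $0$, $1$, all centers, and all points returned by failed tests.

\begin{lemma}\label{lem:const}
At Step 2(b), let $z$ be a tuple of constants with $\zeta:=\max_iz_i/s_{i0}>0$ and $\min_iz_i/s_{i0}\ge-\delta\zeta/2$. Then the distance from $z$ to $L$ is greater than $\eta\zeta$.
\end{lemma}

\begin{proof}
We may assume that $\zeta=1$, attained at $i$. If $p\in L$ and $\|p-z\|\le\eta$, then $\|p\|\le2$ and $p\ge z-\frac\delta2E\ge B^{i0}-\delta E$. This is impossible, since the test $(i,0)$ has failed.
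\end{proof}

\begin{proof}[Proof of assertion (a)]
Suppose that all tests with $j\ge1$ succeed, and let $q=\sum_{i}\sum_{j\ge1}p^{ij}$. Since $2d\delta\le\frac12$,
\begin{equation}\label{eq:q}
q_i(t)\ge\tfrac12G_i(|t-a_i|)-2d\delta s_{i0},\qquad\|q\|\le2dK.
\end{equation}
If the test $(i,0)$ also succeeds, the sum $q+p^{i0}$ has at most $d$ terms. In the same way, it is at least $-2d\delta s_{k0}$ on each cell $k\neq i$, and at least $s_{i0}-2d\delta s_{i0}$ on the cell $i$. Integrating against a measure $\mu$ that annihilates $L$ gives
\[
\gamma_{i0}|\mu_i|\le2d\delta\sum_k\gamma_{k0}|\mu_k|\le\tfrac12\max_k\gamma_{k0}|\mu_k|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of assertion (b)]
Let $p$ solve $\Sigma(X)$, where $X\supset X^0$, and let $M=\max\gamma^*_{ij}/\gamma_{ij}$. By \eqref{eq:profile}, $2^{-R'}\le M\le2C\,2^{2R'}$. We show that every state satisfies
\begin{equation}\label{eq:inv}
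p_i(a_i)\le\xi Ms_{i0}\qquad(1\le i\le N).
\end{equation}
This holds initially, by the choice of $\sigma_{\max}$.

We first deduce from \eqref{eq:inv} that $\|p\|\lesssim M$. Let $\Delta=|a_i-t_i|$, $j\ge1$ and $\rho_i\le r\le1$. Expanding $p_i$ at $t_i$ gives
\[
|c_j(p_i,a_i)|\,r^j\lesssim\max_{l\ge1}\gamma^*_{il}\max(\Delta,r)^l.
\]
If $\Delta\le r$, the right side is at most $MG_i(r)$. If $\Delta>r$, it is $\lesssim p_i(a_i)\le Ms_{i0}$ by \eqref{eq:profile}. In that case $\rho_i<1$, so $s_{i0}<G_i(2\rho_i)\lesssim G_i(r)$. Hence $|c_j(p_i,a_i)|\lesssim Ms_{ij}$, and \eqref{eq:inv} itself covers $j=0$.

Now \eqref{eq:short} gives $p_i(x_i)\lesssim Ms_{i0}/K$. So a short step preserves \eqref{eq:inv} if $K$ is large enough. In a long step, $\cZ_bp$ is positive because $b_i\in X_i$, and its distance to $L$ is $\lesssim\varepsilon M$. Lemma \ref{lem:const} gives $p_i(b_i)\lesssim\varepsilon Ms_{i0}$. So a long step preserves \eqref{eq:inv} if $K'$ is large enough.

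At the level $\sigma_{\min}$, \eqref{eq:inv} contradicts $p_i(a_i)\ge1$. So if Step 3 is reached, $\Sigma(X)$ has no solution and the assertion holds. Suppose instead that $(i,j)$ is returned at Step 2(a), and that $\gamma^*_{ij}>M\gamma_{ij}/2$. For $x\in X_i$, \eqref{eq:profile} gives
\[
M\gamma_{ij}|x-a_i|^j\le2^{D+1}\gamma^*_{ij}\big(|x-t_i|^j+|a_i-t_i|^j\big)\le C'\big(p_i(x)+p_i(a_i)\big),
\]
where $C'=2^{D+2}C$. Take $\xi\le\delta/C'$. For $K$ large enough, $C'p/M$ then satisfies \eqref{eq:test} at all points of $X$. This contradicts the failure of the test $(i,j)$.
\end{proof}

\subsection{Number of iterations}

Let $a^*$ be the last center of the run. It is used only in the analysis.

\begin{lemma}\label{lem:drift}
In every state, $|a_i-a^*_i|\le\Lambda\rho_i$ for all $i$.
\end{lemma}

\begin{proof}
We claim that a step from $a$ to $a'$ satisfies $G_i(|a'_i-a_i|)\le8d^3s_{i0}$. For a short step this follows from \eqref{eq:short}. For a long step, let $z=\cZ_bq$ with $q$ as in \eqref{eq:q}. Its distance to $L$ is $\lesssim K/K'$, and $z_i\ge-2d\delta s_{i0}$. For $K'$ large enough, Lemma \ref{lem:const} rules out $\zeta\ge4d$. Then \eqref{eq:q} gives $G_i(|b_i-a_i|)\le9ds_{i0}$, which proves the claim.

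The lemma is clear if $\rho_i=1$. If $\rho_i<1$, then $G_i(2\rho_i)>s_{i0}$, so the step moves $a_i$ by at most $16d^3\rho_i$. Each step at least halves $\sigma$, so $D$ steps at least halve $\rho_i$. The remaining moves therefore add up to at most $32Dd^3\rho_i$.
\end{proof}

The next lemma says that a subspace moved by a one-parameter diagonal group is almost invariant, except near a few values of the parameter.

\begin{lemma}\label{lem:graded}
Let $U\subset\RR^d$ be a subspace. Let $\Omega$ be a diagonal matrix with entries $w_k\in[0,1]$, any two distinct ones differing by at least $D^{-2}$. There is a set of at most $4dD^2+1$ real numbers with the following property. If $\theta$ is at distance greater than $T>0$ from this set, then for every $y\in2^{\theta\Omega}U$, the vector $\Omega y$ is within $d\,2^{-T/(2D^2)}\|y\|_\infty$ of $2^{\theta\Omega}U$ in the maximum norm.
\end{lemma}

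\begin{proof}
Let $U_I$ denote the Pl\"ucker coordinates of $U$, and $w(I)=\sum_{k\in I}w_k$. The function
\[
f(\theta)=\max_I\big(\log|U_I|+\theta w(I)\big)
\]
is convex, with slopes in $[0,d]$. For each multiple of $1/(4D^2)$ that is a subgradient of $f$ somewhere, choose one such point. These points form our set.

Let $I$ attain the maximum at $\theta$. Then $2^{\theta\Omega}U$ is defined by equations $y_k=\sum_{l\in I}A_{kl}y_l$ for $k\notin I$. Here $|A_{kl}|$ is the absolute ratio of its Pl\"ucker coordinates at $I\cup\{k\}\setminus\{l\}$ and at $I$. Suppose that $|A_{kl}|\ge2^{-T/(2D^2)}$ and $w_k>w_l$. Then
\[
f(\theta+T)\ge f(\theta)+T\Big(w(I)+\frac1{2D^2}\Big).
\]
Since $w(I)$ is a subgradient at $\theta$, one of the chosen points lies in $[\theta,\theta+T]$, a contradiction. The case $w_k<w_l$ is symmetric.

So $|A_{kl}|<2^{-T/(2D^2)}$ whenever $w_k\ne w_l$. The element of $2^{\theta\Omega}U$ that agrees with $\Omega y$ on $I$ differs from it by $\sum_l(w_k-w_l)A_{kl}y_l$ in the coordinate $k$. The bound follows.
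\end{proof}

\begin{lemma}\label{lem:fast}
There is a set $\mathcal T$ of $d^{O(1)}$ real numbers with the following property. If $\theta=-\log\sigma$ is at distance greater than $T\ge2D$ from $\mathcal T$, then $\varepsilon\lesssim2^{-T/(2D^2)}$ at Step 2(b).
\end{lemma}

\begin{proof}
Call \emph{corners} of $G_i$ the point $r=1$ and the points of $(0,1)$ where its largest monomial changes. We put in $\mathcal T$ the numbers $-\log(G_i(r)/\gamma_{i0})$ for all corners $r$. They cut the $\theta$-axis into at most $ND+1$ intervals. Fix one of them, and let $\theta$ lie in it at distance greater than $T$ from its ends.

If $\rho_i=1$, then $s_{ij}=G_i(1)\le2^{-T}s_{i0}$ for all $j\ge1$. If $\rho_i<1$, the index $k=k_i$ depends only on the interval, and $s_{ij}=\gamma_{ik}\rho_i^{k-j}$ for $1\le j\le k$. In that case the next corner above $\rho_i$ is at least $2^{T/D}\rho_i$, and for $j>k$ the function $G_i(r)/r^j$ decreases up to this corner. So for $j>k$ the number $s_{ij}$ is independent of $\sigma$. In both cases we obtain
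\begin{equation}\label{eq:tail}
s_{ij}\rho_i^j\lesssim2^{-T/D}s_{i0}\qquad(j>k_i).
\end{equation}
Moreover, up to a factor $2^D$, we have $s_{ij}=\alpha_{ij}\sigma^{w_{ij}}$, where $w_{ij}=\max(0,1-j/k_i)$ and $\alpha_{ij}$ depends only on the interval.

Apply Lemma \ref{lem:graded} with the weights $w_{ij}$ to the subspace $L$, written in the coordinates $c_j(p_i,a^*_i)/\alpha_{ij}$. Add the resulting set to $\mathcal T$, and do so for every interval. Define
\[
(\cD^*p)_i=\sum_jw_{ij}\,c_j(p_i,a^*_i)\,(t-a^*_i)^j.
\]
By Lemma \ref{lem:drift}, the norms centered at $a$ and at $a^*$ agree up to a factor $\lesssim1$. So Lemma \ref{lem:graded} gives $\df(\cD^*)\lesssim2^{-T/(2D^2)}$.

Let $b^*_i=a^*_i$ if $\rho_i<1$, and $b^*_i=a_i$ otherwise. This vector is eligible by Lemma \ref{lem:drift}. We claim that $\cD^*-\cD_{b^*}$ has norm $\lesssim2^{-T/D}$. On a cell with $\rho_i<1$, the two operators agree on polynomials of degree at most $k_i$. For $j>k_i$, the polynomial $s_{ij}(t-a_i)^j$ is sent to $0$ by $\cD_{b^*}$, and by \eqref{eq:tail} its image under $\cD^*$ has norm $\lesssim2^{-T/D}$. On a cell with $\rho_i=1$, the two operators give the constants $p_i(a^*_i)$ and $p_i(a_i)$, which differ by at most $D2^{-T}s_{i0}\|p\|$. This proves the claim. Hence the minimizer $b$ satisfies
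\[
\df(\cD_b)\le\df(\cD_{b^*})\lesssim2^{-T/(2D^2)}.
\]

It remains to pass from $\cD_b$ to $\cZ_b$. The operator $\cD_b$ is diagonalizable with eigenvalues $w_{ij}$. Its eigenvectors on the cell $i$ are $(t-b_i)^j$ for $j\le k_i$ and $(t-a_i)^j$ for $j>k_i$. So its spectral projector for the eigenvalue $1$ is $\bar\cZ:p\mapsto(\bar p_i(b_i))_i$, and
\[
\bar\cZ=\prod_{w}\frac{\cD_b-wI}{1-w},
\]
where $w$ runs over the distinct eigenvalues other than $1$. There are at most $d$ factors, and $1-w\ge1/D$. For all operators $A,A'$ we have $\df(AA')\lesssim\df(A)\|A'\|+\|A\|\df(A')$. Hence $\df(\bar\cZ)\lesssim\df(\cD_b)$. Finally, $\cZ_b-\bar\cZ$ has norm $\lesssim2^{-T/D}$ by \eqref{eq:tail}.
\end{proof}

\subsection{Conclusion}

The parameter $\theta=-\log\sigma$ increases through an interval of length $6R'+d^{O(1)}$. By Lemma \ref{lem:fast}, an iteration that starts at distance $T$ from $\mathcal T$ either ends the loop or increases $\theta$ by at least
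\[
\max\Big(1,\ \frac{T}{4D^2}-d^{O(1)}\Big).
\]
Cut the range of $\theta$ into intervals according to the nearest point of $\mathcal T$, the side on which it lies, and the integer part of $\log(1+T)$. There are $d^{O(1)}\log R'$ intervals, and at most $d^{O(1)}$ iterations start in each.

An iteration costs $(d\log R')^{O(1)}$ operations by Lemma \ref{lem:test} and Fact \ref{fact:lp}. The exponents of $\rho_i$, of $s_{ij}$ and of the new level are found by bisection. This proves the bound on the cost, and assertions (a) and (b) were proved above. \hfill$\square$

\end{document}
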